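# Recovering a Shape from Its Convex Ropes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clockwise and counterclockwise convex ropes ending at a vertex of a simple polygon bound the *window* of directions from which that vertex is visible from infinity. We ask what the two families of ropes say about the polygon, and which pairs of families occur. We show that the windows of a pocket, listed in boundary order, determine its visible vertices, and we recover these vertices in linear time. For monotone pockets, one forbidden pattern characterizes the possible lists. The combinatorial types of ropes in a pocket are in bijection with Tamari intervals, and every type occurs over any prescribed abscissas. The uniqueness theorem extends to pockets bounded by arbitrary Jordan arcs.

**MSC2020:** 52A30; 52B55; 68U05; 05A15.

## 1 Introduction

A straight robot finger can reach a vertex of a polygonal object only from certain directions. To compute them, Peshkin and Sanderson introduced convex ropes in 1986 [11]. Two ropes are stretched around the object in opposite senses, from a vertex $a$ of its convex hull to a vertex $b$ visible from infinity. Their last segments bound the directions from which $b$ can be reached, which we call the *window* of $b$. In a valley, the ends of a window are the directions of sunrise and sunset.

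Earlier work goes from the polygon to its ropes. In 1987, Guibas et al. [7] computed the ropes in linear time from a triangulation, and in 2010 An [1] avoided the triangulation. In 2022, Trang, Le and An [13] approximated a rope by multiple shooting, with devices of small memory in mind, and tested the method on monotone polygons. The opposite direction raises three questions, which to our knowledge have not been asked.

- Do the windows determine the object if only their order, and not their location, is known?
- Which lists of windows occur?
- Which patterns of contact vertices can the two families of ropes have together, and how many bits describe such a pattern?

The closest results are the following. In 2011, Disser, Mihalák and Widmayer [6] reconstructed a polygon from the angles between all its visibility segments; see also [5]. These data can have quadratic size, whereas we use two directions per visible vertex. Shape from shadows [8] uses shadows observed at known image positions. In 2024, Black, Lütjeharms and Sanyal [2, Theorem 3.2] proved, in the language of pivot rules, that *one* family of ropes over a monotone polyline with given abscissas can form any noncrossing tree. Reading such a tree from its slopes is an idea found in [2, 12].

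We treat both families at once. Theorems 1 and 4 answer the first question, for polygons and for curves. Theorem 2 answers the second for polygonal pockets whose vertices are all visible. Theorem 3 and Corollary 1 answer the third, using the interval-posets of Châtel and Pons [4]. That the abscissas can be prescribed in Theorem 3 was suggested by the diagonal of the associahedron [10], whose vertices are Tamari intervals for every choice of orientation vector.

Sect. 2 fixes the notation and Sect. 3 gives the algorithm. The results are stated in Sect. 4 and illustrated in Sect. 5. Their proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal P$ be a simple polygon and $a$ a vertex of its convex hull. A vertex $b$ is *visible* (from infinity) if some ray from $b$ meets $\mathcal P$ only at $b$. The two *convex ropes* to $b$ are the shortest paths from $a$ to $b$ that avoid $\operatorname{int}\mathcal P$ and go clockwise and counterclockwise around it. The vertices of $\mathcal P$ on a rope are its *contact vertices*. We do not assume general position.

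A *rim vertex* is a vertex of $\mathcal P$ on the boundary of its convex hull. The boundary chain $C$ between two consecutive rim vertices and the segment joining them, the *lid*, bound a *pocket* $\mathcal Q$. We choose coordinates so that $C$ runs from $p_0=(0,0)$ to $p_{m+1}=(1,0)$ and otherwise lies below the $x$-axis. Any simple polygon in this position is also called a pocket. Shortest paths in $\mathcal Q$ are written $\mathrm{SP}(p,q)$.

*Direction $s$* means the vector $(s,1)$. The ray from $p=(x,y)$ in direction $s$ meets the axis at the abscissa
$$f_s(p)=x-sy .$$

**Definition 1.** The *window* of an inner point $p$ of $C$ is
$$W(p)=\{s\in\mathbb R:\ ]p,(f_s(p),0)]\subset\mathcal Q\setminus C\}.$$

A window is a bounded interval, because $\mathcal Q$ is simply connected. The window of a vertex is open, and it is nonempty exactly when the vertex is visible.

Let $p_j=(x_j,y_j)$, $1\le j\le m$, be the visible inner vertices of $C$ in order, and write $W(p_j)=\,]l_j,r_j[$. Put $l_0=l_{m+1}=-\infty$ and $r_0=r_{m+1}=+\infty$. The pocket is *fully visible* if $C$ has no other inner vertices. It is a *valley* if $x$ increases strictly along $C$. A valley is fully visible, and $l_j<0<r_j$ for all $j$.

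The ropes to $p_j$ end with $\mathrm{SP}(p_0,p_j)$ and $\mathrm{SP}(p_{m+1},p_j)$, and their contact vertices are visible (Appendix A). Let $p_{L(j)}$ and $p_{R(j)}$ be the contact vertices just before $p_j$ on these two paths. The pair $(L,R)$ is the *rope type* of $\mathcal Q$.

A *left tree* is a map $L$ on $\{1,\dots,m\}$ such that $0\le L(j)<j$, and $L(j)<i<j$ implies $L(i)\ge L(j)$. A *right tree* is a map $R$ such that $j<R(j)\le m+1$, and $j<i<R(j)$ implies $R(i)\le R(j)$. The *$L$-ancestors* of $j$ are $L(j),L(L(j)),\dots$, and $R$-ancestors are defined likewise.

**Definition 2.** A left tree and a right tree are *compatible* if there are no $1\le i<j\le m$ such that $i$ is an $L$-ancestor of $j$ and $j$ is an $R$-ancestor of $i$. A list of nonempty bounded intervals $]l_j,r_j[$ is *admissible* if there are no $1\le i<j\le m$ with
$$l_i=\min_{i\le k\le j}l_k\quad\text{and}\quad r_j=\max_{i\le k\le j}r_k .$$

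## 3 A Window-based Algorithm for Recovering a Pocket

### 3.1 Finding the two trees

**(A)** From the intervals compute
$$L(j)=\max\{i<j: l_i\le l_j\},\qquad R(j)=\min\{k>j: r_k\ge r_j\}.\tag{1}$$
These maps are a left tree and a right tree. Each is found by one scan with a stack.

### 3.2 Checking admissibility

**(B)** Check that $R(L(j))\ge R(j)$ whenever $L(j)\ge1$.

By Lemma 2 in the Appendix, (B) holds exactly for admissible lists. Call $R(j)-L(j)$ the *span* of $j$. Under (B), each of $L(j)$ and $R(j)$ is an end of the lid or has larger span than $j$.

### 3.3 Placing the vertices

**(C)** Let $p_j$ be the solution of
$$f_{l_j}(p_j)=f_{l_j}(p_{L(j)}),\qquad f_{r_j}(p_j)=f_{r_j}(p_{R(j)}).\tag{2}$$
The solution is unique because $l_j\ne r_j$.

### 3.4 The Algorithm

**Input:** nonempty bounded intervals $]l_j,r_j[$, $1\le j\le m$.
**Output:** a polyline, or a rejection.

1. Compute $L$ and $R$ by (A).
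2. If (B) fails, reject.
3. Set $p_0=(0,0)$ and $p_{m+1}=(1,0)$.
4. Bucket-sort the indices by decreasing span, and apply (C) in that order.
5. Return $\Pi=p_0p_1\cdots p_{m+1}$.

## 4 The Correctness of the Algorithm and Its Consequences

**Proposition 1.** *The windows of any pocket form an admissible list. Its rope type is given by (1), and its visible vertices satisfy (2).*

**Proposition 2.** *For any admissible list, the computed points satisfy $y_j<\min\{y_{L(j)},y_{R(j)}\}$ for $1\le j\le m$, and*
$$f_s(p_i)<f_s(p_j)\qquad\text{whenever } 0\le i<j\le m+1 \text{ and } l_j<s<r_i.\tag{3}$$

**Theorem 1.** *Given the windows of a pocket in boundary order, the algorithm returns its visible vertices in $O(m)$ arithmetic operations. In particular, a polygon whose vertices are all visible is determined by its rim vertices and the window lists of its pockets.*

**Theorem 2.** *A list is the window list of a fully visible pocket if and only if it is admissible and $\Pi$ is simple. The second condition is automatic when the intervals have a common point. In particular, valleys are in bijection with admissible lists satisfying $l_j<0<r_j$ for all $j$.*

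Thus the only constraint on the sunrises and sunsets of a valley concerns their relative order.

**Theorem 3.** *Fix any $0=x_0<x_1<\dots<x_{m+1}=1$. The following are equivalent.*

*(a) $(L,R)$ is the rope type of a pocket with $m$ visible inner vertices.*

*(b) $(L,R)$ is the rope type of a valley with abscissas $x_1,\dots,x_m$.*

*(c) $L$ and $R$ are compatible left and right trees.*

*These pairs are in bijection with the intervals of the Tamari lattice on binary trees with $m$ nodes. Their number is*
$$I_m=\frac{2\,(4m+1)!}{(m+1)!\,(3m+2)!}.$$
*With the abscissas left free, the valleys of any one type form a set homeomorphic to a convex set.*

The numbers $I_m$ also count rooted planar triangulations [14].

Now number the $n$ visible vertices of $\mathcal P$, including the rim vertices, as $0,\dots,n-1$ clockwise from $a$. The *rope system* of $(\mathcal P,a)$ lists the contact vertices of both ropes to every visible $b\ne a$.

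**Corollary 1.** *Let $A(z)=\sum_{m\ge0}I_mz^{m+1}$. The number $c_n$ of rope systems with $n$ visible vertices is the coefficient of $z^n$ in $A^3/(1-A)$. An optimal encoding of a rope system takes*
$$n\log_2\tfrac{256}{27}-O(\log n)\approx3.245\,n\ \text{ bits}.$$

For comparison, storing the two trees separately takes about $4n$ bits.

Finally, let $C$ be any simple arc $\gamma:[0,1]\to\mathbb R^2$ from $(0,0)$ to $(1,0)$ whose other points lie below the axis. Definition 1 still applies. Write $W^\circ(t)$ for the interior of $W(\gamma(t))$. A rope may now have no last segment, so (2) is not available.

**Theorem 4.** *If two such arcs $\gamma$ and $\tilde\gamma$ have the same $W^\circ(t)$ for all $0<t<1$, then $\gamma(t)=\tilde\gamma(t)$ whenever $W^\circ(t)\neq\emptyset$. If moreover $\gamma$ traces the graph of a continuous function, then $\gamma=\tilde\gamma$.*

## 5 Numerical Examples

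The list $]{-2},3[,\ ]{-1},1[,\ ]{-3},2[$ gives $L=(0,1,0)$ and $R=(4,3,4)$. Its valley has inner vertices $(\frac25,-\frac15)$, $(\frac12,-\frac3{10})$, $(\frac35,-\frac15)$. The reversed list is not admissible, so no pocket has it.

The list $]{-3},{-2}[,\ ]{-4},5[,\ ]{-5},4[,\ ]2,3[$ is admissible. It gives the points $(\frac69,-\frac29)$, $(\frac49,-\frac19)$, $(\frac59,-\frac19)$, $(\frac39,-\frac29)$, and $[p_1,p_2]$ crosses $[p_3,p_4]$. Hence simplicity cannot be dropped from Theorem 2.

The first counts are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Pairs of a left and a right tree | 1 | 4 | 25 | 196 | 1764 | 17424 |
| Rope types $I_k$ | 1 | 3 | 13 | 68 | 399 | 2530 |
| Rope systems $c_k$ | 0 | 0 | 1 | 4 | 17 | 82 |

## 6 Conclusion

The final directions of the convex ropes determine the visible part of a pocket, and the two families of ropes constrain each other combinatorially only through the Tamari order. For curved pockets we have proved uniqueness but not existence. A description of the window functions of continuous valleys remains open.

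## Appendix

### A Shortest paths, ropes and trees

We use the funnel theorem in the following form.

**Lemma 1** ([9, 7]). *Let $v$ be a vertex and $[p,q]$ an edge of a simple polygon $\mathcal Q$. Suppose that $]v,c[\,\subset\operatorname{int}\mathcal Q$ for some $c\in\,]p,q[$. Then $\mathrm{SP}(v,p)$ and $\mathrm{SP}(v,q)$ share only $v$ and bound, with $[p,q]$, a simple polygon $\Phi\subset\mathcal Q$. They are convex chains bulging into $\Phi$, and they lie in the triangles $vpc$ and $vqc$, respectively.*

Apply this to $v=p_j$ and the lid. Neither chain meets $]v,c]$, since it would otherwise follow this segment and bend at a point that is not a vertex. Subdivide both chains at all contact vertices. Read from $p_j$, both ascend strictly. The directions of their edges are nonincreasing on the chain to $p_0$ and nondecreasing on the chain to $p_{m+1}$. Each inner contact vertex sees $c$ through $\operatorname{int}\Phi$, so it is visible.

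Cut the exterior of $\mathcal P$ along the ray from $p_j$ through $c$, as in [13]. Follow the hull boundary clockwise from $a$ to $p_0$, and then follow $\mathrm{SP}(p_0,p_j)$. This path bends only around $\mathcal P$. It is therefore locally shortest, and hence is the clockwise rope. The other rope is symmetric.

Two facts follow directly from the definitions, and each has a mirror image for $R$.

- **(T1)** In a left tree, an ancestor $i$ of $j$ is an ancestor of every $k$ with $i<k\le j$.
- **(T2)** In the tree (1), an index $i<j$ is an $L$-ancestor of $j$ exactly when $l_i=\min_{i\le k\le j}l_k$.

By (T2), a list is admissible exactly when its trees (1) are compatible. By (T1), $j$ and its $L$-descendants form a set $\{j,\dots,\rho(j)\}$. Likewise, $j$ and its $R$-descendants form a set $\{\lambda(j),\dots,j\}$.

**Lemma 2.** *A left tree and a right tree are compatible if and only if (B) holds. In that case also $L(R(j))\le L(j)$ whenever $R(j)\le m$.*

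*Proof.* Let the trees be compatible, and let $i=L(j)\ge1$. If $R(i)\le j$, then $i$ is an $L$-ancestor of $R(i)$ by (T1), which is excluded. So $i<j<R(i)$, and hence $R(j)\le R(i)$. The last assertion is symmetric.

Conversely, if (B) holds and $i\ge1$ is an $L$-ancestor of $j$, then $R(i)\ge R(j)>j$. So $j$ is not an $R$-ancestor of $i$. ∎

### B The proofs of the results in Sect. 4

**The proof of Proposition 1.** Here $L$ and $R$ denote the rope type. Take $v=p_j$, $c$ and $\Phi$ as in Appendix A.

Every direction strictly between the two edges of $\Phi$ at $v$ leads through $\operatorname{int}\Phi$ to the lid. The directions of these two edges are blocked by $p_{L(j)}$ and $p_{R(j)}$. As $W(v)$ is an interval, they are $l_j$ and $r_j$. This proves (2). Subpaths of shortest paths are shortest, so convexity of the chain gives $l_{L(j)}\le l_j$.

The path $\mathrm{SP}(p_0,v)$ stays on one side of $[v,c]$, so $L(j)<j$. Let $L(j)<i<j$ and $u=p_{L(j)}$. Then $[u,v]$ is a diagonal, and it separates $p_i$ from the lid. The part containing the lid contains $\Phi$, so along the diagonal it lies on the side where $f_{l_j}>f_{l_j}(v)$.

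Consequently every ray from $p_i$ with direction in $W(p_i)$ crosses $]u,v[$ with $f_{l_j}$ increasing. In particular $f_{l_j}(p_i)<f_{l_j}(v)$. The limiting ray, of direction $l_i$, still meets $[u,v]$, so $f_{l_j}$ increases strictly along it. This means $l_i>l_j$, and (1) follows for $L$. The proof for $R$ is symmetric.

In either tree an ancestor is strictly higher than its descendants. So the trees are compatible, and the list is admissible. ∎

**The proof of Proposition 2.** Write $F_j(s)=f_s(p_j)$, an affine function of $s$. We use induction on $m$. For $m=0$, (3) reads $0<1$.

Let $k$ have minimum span. By Lemma 2, $k$ is not a value of $L$ or $R$. Deleting the $k$th interval therefore changes no other parent, ancestor or point. So both assertions hold when $k$ is not involved.

Put $u=L(k)$ and $w=R(k)$. Either $u=0$ or $u<k<R(u)$, so $r_k<r_u$. Similarly $l_w<l_k$. By induction, $F_u<F_w$ on $[l_k,r_k]$. From (2),
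$$F_k(s)-F_u(s)=(y_u-y_k)(s-l_k),\qquad F_k(s)-F_w(s)=(y_w-y_k)(s-r_k).$$
Evaluating the first identity at $r_k$ and the second at $l_k$ gives $y_k<y_u$ and $y_k<y_w$. Hence, for all $1\le j\le m$,
$$\operatorname{sign}(F_j-F_{L(j)})(s)=\operatorname{sign}(s-l_j),\qquad \operatorname{sign}(F_j-F_{R(j)})(s)=\operatorname{sign}(s-r_j).\tag{4}$$

By symmetry, it remains to prove $F_i(s)<F_k(s)$ for $i<k$ and $l_k<s<r_i$. If $i\le u$, then $s>l_u$, so $F_i(s)\le F_u(s)<F_k(s)$. For $u<i<k$ we use downward induction on $i$, recalling that $R(i)\neq k$.

*Case 1: $R(i)<k$.* Since $s<r_i\le r_{R(i)}$, we get $F_i(s)<F_{R(i)}(s)<F_k(s)$.

*Case 2: $R(i)>k$.* By (T1), $u$ is an $L$-ancestor of $i$, and $l_t>l_k$ for $u<t<k$. So (4) gives $F_i(l_k)<F_u(l_k)=F_k(l_k)$. Likewise $R(i)$ is an $R$-ancestor of $k$, and $r_t<r_i$ for $i<t<R(i)$. So $F_k(r_i)>F_{R(i)}(r_i)=F_i(r_i)$. The affine function $F_k-F_i$ is positive at $l_k$ and at $r_i$, hence at $s$. ∎

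**The proof of Theorem 1.** By Proposition 1 and Lemma 2, the list is accepted, and the true vertices solve (2). In order of decreasing span, (2) has only one solution. Each step of the algorithm takes $O(m)$ operations. ∎

**The proof of Theorem 2.** Necessity follows from Proposition 1 and Theorem 1. Conversely, let the list be admissible and $\Pi$ simple. By Proposition 2 all $y_j$ with $1\le j\le m$ are negative, so $\Pi$ and the lid bound a pocket $\mathcal Q$.

Let $T_j$ be the oriented triangle $p_{L(j)}\,p_j\,p_{\rho(j)+1}$. By (T2), $l_{\rho(j)+1}<l_j<r_j$, so (3) gives $f_{l_j}(p_{\rho(j)+1})>f_{l_j}(p_j)$. The side from $p_{L(j)}$ to $p_j$ descends along a level line of $f_{l_j}$. Hence every $T_j$ is nondegenerate and counterclockwise.

We add up these triangles as in Graham's scan. Put $L(m+1)=0$. The $L$-path from $0$ to $k$ arises from the $L$-path to $k-1$ by appending $k$ and then deleting, from right to left, the indices $j$ with $\rho(j)=k-1$. Each deletion subtracts the oriented boundary of $T_j$, and the final path is the lid. So the boundaries of the $T_j$ sum to the boundary of $\mathcal Q$.

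Comparing winding numbers at generic points now gives $T_j\subset\mathcal Q$. Thus $[p_{L(j)},p_j]\subset\mathcal Q$, and symmetrically $[p_{R(j)},p_j]\subset\mathcal Q$.

The $L$-path and the $R$-path from $p_j$ ascend strictly. By (4), they lie in the half-planes $f_{l_j}\le f_{l_j}(p_j)$ and $f_{r_j}\ge f_{r_j}(p_j)$, respectively. With the lid they form a Jordan curve in $\mathcal Q$. This curve encloses the open triangle swept from $p_j$ by the directions in $]l_j,r_j[$, so these directions belong to $W(p_j)$. The directions $l_j$ and $r_j$ are blocked by (2). Therefore $W(p_j)=\,]l_j,r_j[$.

If $s$ lies in all the intervals, then $f_s$ increases strictly along $\Pi$ by (3), so $\Pi$ is simple. For $s=0$ the pocket is a valley. ∎

**The proof of Theorem 3.** Clearly (b) implies (a), and (a) implies (c) by Proposition 1. Assume (c). For $1\le j\le m$ define functions on $\{0,\dots,m+1\}$ by
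$$g_j(k)=\begin{cases}x_k-x_{L(j)},&L(j)<k\le\rho(j),\\0,&\text{otherwise},\end{cases}\qquad h_j(k)=\begin{cases}x_{R(j)}-x_k,&\lambda(j)\le k<R(j),\\0,&\text{otherwise}.\end{cases}$$

**Claim 1.** *If all $\alpha_j>0$, the valley with $y_k=-\sum_j\alpha_jg_j(k)$ has left tree $L$. Symmetrically, if all $\beta_j>0$, the valley with $y_k=-\sum_j\beta_jh_j(k)$ has right tree $R$.*

*The proof of Claim 1.* Let $J_j=\{k:L(j)<k\le\rho(j)\}$ and $\sigma_k=\sum_{j:\,k\in J_j}\alpha_j>0$.

If $k\in J_j$, then $L(k)\in J_j\cup\{L(j)\}$ by (T1). If $L(k)\in J_j$, then $k\in J_j$. Indeed, either $L(k)\ge j$ and $k$ descends from $j$, or $L(j)<L(k)<j$ and the tree condition forces $k<j$. It follows that the segment $[p_{L(k)},p_k]$ has slope $-\sigma_k$, and that $\sigma_{L(k)}\le\sigma_k$ when $L(k)\geq1$.

Let $L(k)<i<k$. Every $J_j$ containing $k$ contains $i$, while $J_i$ contains $i$ but not $k$. Hence $\sigma_i>\sigma_k$. So $p_i$ is reached from $p_{L(k)}$ along steeper segments, and lies strictly below $[p_{L(k)},p_k]$.

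Thus the $L$-path to $p_k$ is concave and passes strictly above all other earlier vertices. It is therefore $\mathrm{SP}(p_0,p_k)$, with exactly the required contact vertices. ∎

**Claim 2.** *There are positive $\alpha_j,\beta_j$ with $\sum_j\alpha_jg_j=\sum_j\beta_jh_j$.*

*The proof of Claim 2.* Write $\Delta g(e)=g(e+1)-g(e)$ for $0\le e\le m$. The vectors $\Delta g_j$ and $-\Delta h_j$ have sum zero, and their signs are as follows.

- $\Delta g_j$ is negative at $e=\rho(j)$, positive for $L(j)\le e<\rho(j)$, and zero elsewhere.
- $-\Delta h_j$ is negative at $e=\lambda(j)-1$, positive for $\lambda(j)\le e<R(j)$, and zero elsewhere.

Let $M_e$ be the sum of those of these $2m$ vectors that are negative at $e$. The matrix with rows $M_e$ generates a continuous-time Markov chain on $\{0,\dots,m\}$. We show that it is irreducible.

Take a nonempty set of states closed under transitions, and a maximal run $\{i,\dots,j-1\}$ of consecutive states in it.

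- If $i\ge1$, the state $\rho(i)\ge i$ has a transition to $i-1$, so it is not in the run. Hence $\rho(i)\ge j$. Then $j\le m$, and $i$ is an $L$-ancestor of $j$.
- If $j\le m$, the state $\lambda(j)-1\le j-1$ has a transition to $j$, so $\lambda(j)\le i$. Then $i\ge1$, and $j$ is an $R$-ancestor of $i$.

Each case implies the other, and together they contradict compatibility. So $i=0$ and $j=m+1$.

The chain therefore has a positive stationary distribution $\pi$, which satisfies $\sum_e\pi_eM_e=0$. Put $\alpha_j=\pi_{\rho(j)}$ and $\beta_j=\pi_{\lambda(j)-1}$. The two sums in the claim then have equal differences, and both vanish at $0$. ∎

The two claims give (b).

For the count, recall that an *interval-poset* is a partial order $\lhd$ on $\{1,\dots,m\}$ in which $j\lhd i$ implies $k\lhd i$ for all $k$ strictly between $i$ and $j$. Interval-posets are in bijection with Tamari intervals [4, Theorem 2.8], and there are $I_m$ of them [3].

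Given compatible trees, write $j\lhd i$ when $i$ is an ancestor of $j$ in either tree. Compatibility is antisymmetry, and (T1) is the interval condition. For transitivity, the only case to check, up to symmetry, is $k\lhd j\lhd i$ with $i<j$ and $k<j$. If $k\le i$, then $i\lhd j$ by (T1), which is excluded. So $i<k<j$, and $k\lhd i$.

Conversely, given an interval-poset, let $L(j)$ be the largest $i<j$ with $j\lhd i$, or $0$ if there is none. Define $R$ symmetrically. By the interval condition these are a left and a right tree, and their ancestor relations together give back $\lhd$. The two constructions are mutually inverse.

Finally, the lists with $l_j<0<r_j$ and given trees (1) are defined by linear inequalities, so they form a convex set. By Proposition 1 and Theorem 2, they correspond bijectively to the valleys of that type. By (2), this correspondence is continuous in both directions. ∎

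**The proof of Corollary 1.** Regard an edge of $\mathcal P$ on the hull boundary as a pocket with $m=0$. There are then at least three pockets. The rim vertices are exactly the common contact vertices of the clockwise rope to $n-1$ and the counterclockwise rope to $1$. So a rope system is equivalent to the sequence of rope types of its pockets.

Every sequence of at least three types occurs. Realize the types by valleys, flatten these by vertical scaling, and cut them into the sides of a convex polygon. Hence $\sum_nc_nz^n=\sum_{h\ge3}A(z)^h$.

Let $z_0=27/256$. For $m\ge1$ we have
$$I_m=\frac2{m(m+1)}\binom{4m+1}{m-1},\qquad \binom{4m+1}{m-1}\Big(\frac14\Big)^{m-1}\Big(\frac34\Big)^{3m+2}\le1.$$
So $I_mz_0^m\le\frac8{9m(m+1)}$, and $A(z_0)<2z_0<1$. This gives $c_n=O(z_0^{-n})$. By Stirling's formula, $c_n\ge I_{n-3}=\Omega(n^{-5/2}z_0^{-n})$. ∎

**The proof of Theorem 4.** Write $\gamma=(x,y)$ and $\tilde\gamma=(\tilde x,\tilde y)$. Fix $t_0$ with $W^\circ(t_0)\ne\emptyset$. A common shear fixing the axis shifts all windows equally, so we may assume $]{-\delta},\delta[\,\subset W^\circ(t_0)$ for some $\delta>0$. Let
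$$V=\{0,1\}\cup\{t:\ ]{-\delta},\delta[\,\subset W^\circ(t)\}.$$
Let $U(t)$ be the open triangle swept from $\gamma(t)$ up to the axis by these directions. An inner parameter $t$ lies in $V$ exactly when $U(t)\subset\mathcal Q$. Hence $V$ is compact.

For $t\in V\setminus\{0,1\}$ and $\kappa>0$ put
$$t^-(\kappa)=\sup\big(\{0\}\cup\{\tau\le t: W^\circ(\tau)\text{ contains some }s<-1/\kappa\}\big),$$
$$t^+(\kappa)=\inf\big(\{1\}\cup\{\tau\ge t: W^\circ(\tau)\text{ contains some }s>1/\kappa\}\big).$$
The set $V$ and the monotone functions $t^\pm$ are the same for both arcs.

**Claim 3.** *We have $t^\pm(\kappa)\in V$ for almost every $\kappa$, and $t^-(\kappa)\to0$ as $\kappa\to0$. Moreover,*
$$-y(t)=\int_0^\infty\big(x(t)-x(t^-(\kappa))\big)\,d\kappa=\int_0^\infty\big(x(t^+(\kappa))-x(t)\big)\,d\kappa.\tag{5}$$

*The proof of Claim 3.* By symmetry we treat $t^-$. Let $v=\gamma(t)$ and $c=(x(t),0)$. The segment $[v,c]$ cuts $\mathcal Q$ into two Jordan regions. Let $\mathcal Q^-$ be the one containing $\gamma(0)$. Let $T$ be the closed triangle $\gamma(0)\,v\,c$, and put $K=T\cap\gamma([0,t])$. Define
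$$\varphi_\kappa(X,Y)=\kappa\,(X-x(t))+Y,\qquad G(\kappa)=\max_K\varphi_\kappa .$$
The function $G$ is convex and Lipschitz, and $G(0)=0$. Since $t\in V$, the point $v$ is the only maximizer for $\kappa>1/\delta$, and then $G(\kappa)=y(t)$.

Fix $\kappa>0$ and a maximizer $q=\gamma(t')$. The set $Z=\{z\in T:\varphi_\kappa(z)>G(\kappa)\}$ is a right triangle with corner $c$, without its hypotenuse. Its interior misses the boundary of $\mathcal Q^-$ and meets $\mathcal Q^-$ near $c$. Hence $\operatorname{int}Z\subset\operatorname{int}\mathcal Q^-$.

**i.** *If $t'>0$, then $]{-1/\kappa},\delta[\,\subset W^\circ(t')$.* Along a ray from $q$ with such a direction, $\varphi_\kappa$ increases. The ray stays in $Z$ until it reaches the lid or crosses $[v,c]$, and in the latter case it continues in $U(t)$. This proves the inclusion. It also gives $t'\in V$ when $\kappa\le1/\delta$. For larger $\kappa$ we have $t'=t\in V$.

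**ii.** *If $t'<\tau\le t$, then $W^\circ(\tau)$ contains no $s<-1/\kappa$.* Otherwise, let $\Sigma$ be the segment from $\gamma(\tau)$ to the lid in direction $s$. It does not meet $]v,c]$. This is clear for $\tau=t$. For $\tau<t$ it starts in $\mathcal Q^-$, so a first meeting would come from the left, whereas $\Sigma$ moves leftwards.

Thus $\Sigma\subset\mathcal Q^-$, and to reach the lid it must meet $]q,c[\,\subset Z$. Follow $\Sigma$ backwards from that point. The height decreases, $\varphi_\kappa$ increases, and $]v,c]$ is never met. So we remain in $Z$, and $\gamma(\tau)\in Z\cap K=\emptyset$, a contradiction.

Items i and ii give $t^-(\kappa)\le t'\le t^-(\kappa')$ for all $\kappa'>\kappa$. Hence $t^-(\kappa)=t'\in V$ wherever $t^-$ is continuous. As $\kappa\to0$, the maximizers tend to $\gamma(0)$, the only point of $K$ on the axis, so $t^-(\kappa)\to0$. Finally, $G'(\kappa)=x(t')-x(t)$ wherever $G$ is differentiable. Integrating gives (5). ∎

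Put $d=\tilde x-x$. Applying (5) to both arcs gives, for every $t\in V\setminus\{0,1\}$,
$$\int_0^\infty\big(d(t)-d(t^-(\kappa))\big)\,d\kappa+\int_0^\infty\big(d(t)-d(t^+(\kappa))\big)\,d\kappa=0 .$$
Suppose that the maximum of $d$ on $V$ is positive, and let $t$ attain it. Then $t\notin\{0,1\}$. Both integrands are nonnegative almost everywhere, so they vanish almost everywhere. Letting $\kappa\to0$ gives $d(t)=d(0)=0$, a contradiction. Exchanging the two arcs, we get $d=0$ on $V$. Then (5) gives $\tilde y=y$ on $V$, and in particular $\tilde\gamma(t_0)=\gamma(t_0)$.

Now let $\gamma$ trace the graph of a continuous function $\psi$, and let $0<\xi<1$. For large $N$, a maximizer $\xi'$ of $\psi(X)-N|X-\xi|$ on $[0,1]$ is close to $\xi$. It satisfies $\psi(X)\le\psi(\xi')+N|X-\xi'|$ for all $X$, so its window contains $]{-1/N},1/N[$. Hence the parameters with $W^\circ(t)\ne\emptyset$ are dense, and $\gamma=\tilde\gamma$ by continuity. ∎
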